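\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Local Sample Recycling for Nested Simulation:\\
The Budget for a Loss Distribution with Many Brownian Risk Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing inner samples through likelihood ratios gives nested simulation the canonical budget $\eps^{-2}$, but the second moment of the weights grows exponentially with the number $d$ of risk factors.
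We ask how much of the canonical rate survives if the budget must be polynomial in $d$.
We consider Brownian risk factors, a risk horizon $\tau$, and a portfolio consisting of a known position at $\tau$ and a payoff at time $T$.
Both are bounded and measurable, with no smoothness or density assumption.
We show that the entire loss distribution can be estimated to Wasserstein error $\eps$ from $Cd^{C}\eps^{-2-2\tau/(T-\tau)-\kappa}$ payoff evaluations, for any $\kappa>0$, where $C$ depends on $\kappa$ and $\tau/T$.
The exponent is optimal to first order: for budgets polynomial in $d$, the best exponent over all procedures always exceeds $2$, and it equals $2+(2+o(1))\tau/T$ as $\tau/T\to0$.
If $\tau/T$ is small enough in terms of $\kappa$, a budget $C\eps^{-2-\kappa}$ suffices in every dimension.
The budget counts payoff evaluations only. The procedure with the sharp exponent uses arithmetic that is exponential in $d$.
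\\
\emph{Key words}: nested simulation, likelihood ratio method, loss distribution, curse of dimensionality, minimax lower bound
\end{abstract}

\section{Introduction}\label{sec:intro}

The loss of a portfolio at a future risk horizon is a conditional expectation, and the usual risk measures are functionals of its distribution.
In this study the quantity to be estimated is that distribution,
\begin{equation}\label{eq:target}
F(u)=\P(L(X)\le u),\qquad L(x)=V(x)+\E[h(Y)\mid X=x].
\end{equation}
The outer scenario $X\in\R^d$ is the state of the risk factors at the horizon $\tau$, and $Y$ is their state at a later date $T$.
The function $V$ collects the positions with a known value, while the payoff $h$ must be simulated.
An estimate of $F$ with Wasserstein error $\eps$ gives $\E[g(L(X))]$ to within $\eps$ for all $1$-Lipschitz risk functions $g$ at once.
It also gives the conditional value-at-risk at every level $a$ to within $\eps/(1-a)$.

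One line of research on nested simulation concerns the allocation of inner samples among independent scenarios.
Under density assumptions, uniform allocation estimates a loss probability to accuracy $\eps$ with a budget of order $\eps^{-3}$ \citep{GJ}.
Sequential allocation improves on this \citep{BDM11}, and adaptive multilevel methods reach $\eps^{-2}$ up to logarithms for one probability \citep{GH} or one quantile \citep{CFLS}.
These methods concentrate their effort near a single threshold, a saving that is unavailable when all thresholds matter.
For the whole distribution, with no density assumption, the multilevel decomposition of Section~\ref{subsec:ml} leads to a budget of about $\eps^{-3}$.

A second line of research pools outputs across scenarios by regression \citep{BDM15}, kernel smoothing \citep{HJL} or kernel ridge regression \citep{WWZ}.
Its guarantees require a good basis, a low dimension, or smoothness that is large compared with $d$.

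A third line pools outputs by likelihood ratios \citep{FSt,FSo}.
Our starting point is the green nested simulation (GNS) procedure of \citet{ZFLW}, which values all scenarios from one set of inner samples.
Under moment and density conditions it has the canonical budget $\eps^{-2}$ for fixed $d$.
With Brownian risk factors, however, its weights have second moment at least $((T+\tau)/(T-\tau))^{d/2}$, whatever the sampling density.
One is thus left with a budget of about $\eps^{-3}$ in every dimension, or $\eps^{-2}$ with an exponential constant.
We know of no published guarantee for \eqref{eq:target} with general bounded payoffs that is polynomial in $d$ and has an exponent below $3$.

We show that for short horizons nearly all of the benefit of recycling survives in high dimension, and we identify the part that does not.
Put $r=\tau/T$. For Brownian risk factors and measurable $V$ and $h$ bounded by $1$, our contributions are as follows.
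\begin{enumerate}
\item We propose a \emph{local sample recycling} (LSR) procedure that has Wasserstein error $\eps$ with a budget $Cd^C\eps^{-2-2r/(1-r)-\kappa}$, for any $\kappa>0$ and some $C=C(r,\kappa)$.
The exponent can be taken below $3$ whenever $r<1/3$.
If the loss has a bounded density, the same budget gives all loss probabilities uniformly (Theorem~\ref{thm:main}).

\item For every $\kappa>0$ and all sufficiently small $r$, a simplified procedure needs only $C\eps^{-2-\kappa}$ evaluations, with no dependence on $d$ (Theorem~\ref{thm:free}).

\item We prove a lower bound for all procedures, adaptive or not, using a suitable nonzero $V$.
No budget polynomial in $d$ has exponent $2$, and the best exponent is $2+(2+o(1))r$ as $r\to0$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\end{enumerate}
For small $r$, the overhead of the GNS weights is roughly $e^{rd}$, and that of LSR is roughly $e^{2r\log(1/\eps)}$.
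Up to polynomial factors, the curse of dimensionality therefore stops at $d\approx2\log(1/\eps)$.

As in \citet{ZFLW}, the budget counts inner simulation outputs and not the arithmetic used to reweight them.
LSR searches a set of size exponential in $d$, and its power of $d$ is large.
Its role is to determine how much simulation is needed, and we do not offer it as a practical algorithm.

The idea comes from concentration of measure.
A set of Gaussian probability $\eps$ lies within distance about $\sqrt{2\log(1/\eps)}$ of a typical scenario, in any dimension.
Likelihood ratios over that distance have second moment $\eps^{-2r/(1-r)}$, so the inner samples of one scenario can reach every level of loss that matters.
The difficulty is to turn such local views of an unknown set into an almost unbiased estimate of its probability.

Several ingredients are borrowed.
Smoothed multilevel estimation of a distribution function is due to \citet{GNR}, and debiasing by Taylor products appears in \citet{BCG}.
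Random subspaces were used to reduce the dimension of Gaussian polynomials by \citet{GKR}.
Our control problem is a discrete form of the representation of \citet{BD}, and importance sampling driven by such problems was developed by \citet{DW}.
Feedback from an inf-convolution follows \citet{CLSS}, and the look-ahead trees are those of \citet{BG97} and \citet{KMN}.
The main new step is Proposition~\ref{prop:weight}.
It gives an importance sampler that is nearly optimal for an arbitrary bounded nonnegative function in any dimension, while consulting that function only near points drawn in advance.

Section~\ref{sec:approach} states the problem and the procedure.
Section~\ref{sec:block} analyzes the estimators built from one set of inner samples.
Section~\ref{sec:risk} analyzes the distribution estimator and gives the lower bound.
Section~\ref{sec:examples} describes the portfolios covered, and Section~\ref{sec:concl} concludes.
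The remaining proofs are in the appendices.

\section{A Local Sample Recycling Approach}\label{sec:approach}

\subsection{Model and Simulation Budget}

Throughout, $Z$ denotes a standard Gaussian vector in $\R^d$, independent of all other variables in the same expression.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the root mean square of a random variable.
The standardized values of a Brownian motion at times $\tau$ and $T$ give the following model.

\begin{assumption}\label{assm}
\begin{enumerate}[label=(\Roman*)]
\item $X$ is standard Gaussian in $\R^d$, and $Y=\sqrt r\,X+\sqrt{1-r}\,Z$ with $r\in(0,1)$.
\item $V$ and $h$ are Borel functions from $\R^d$ to $[-1,1]$.
\end{enumerate}
\end{assumption}

A \emph{procedure with budget $\Gamma$} knows $r$, $d$ and $V$, and may use random numbers.
It evaluates $h$ at no more than $\Gamma$ points, which it may choose adaptively, and returns a distribution function $\wh F$.
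Its error is the Wasserstein distance
\[
\cW(\wh F,F)=\int_\R|\wh F(u)-F(u)|\,du=\int_0^1|\wh F^{-1}(a)-F^{-1}(a)|\,da .
\]
Let $\Gamma^*(\eps,d)$ be the least budget with which $\E[\cW(\wh F,F)]\le\eps$ can be guaranteed for all $V$ and $h$ in Assumption~\ref{assm}.
We study the excess exponent
\begin{equation}\label{eq:alpha}
\alpha(r)=\inf\bigl\{\alpha\ge0:\ \text{for some }C,\ \ \Gamma^*(\eps,d)\le Cd^C\eps^{-2-\alpha}\ \text{ for all }d\ge1,\ \eps\in(0,1)\bigr\}.
\end{equation}

Let $p(y|x)$ be the conditional density of $Y$.
GNS draws all inner samples from one density $\wt p$.
The Cauchy--Schwarz inequality and a Gaussian integral show that the second moment of its weights satisfies
\[
\int\frac{\E[p(y|X)^2]}{\wt p(y)}\,dy\ \ge\ \Bigl(\int\sqrt{\E[p(y|X)^2]}\,dy\Bigr)^2=\Bigl(\frac{1+r}{1-r}\Bigr)^{d/2}.
\]
Recycling between nearby scenarios is much cheaper. Put $c=r/(1-r)$.
An inner sample $\sqrt r\,a+\sqrt{1-r}\,Z$ of scenario $a$ serves scenario $x$ with the weight
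\begin{equation}\label{eq:lr}
\exp\bigl(\sqrt c\,(x-a)\cdot Z-c|x-a|^2/2\bigr),
\end{equation}
whose second moment $e^{c|x-a|^2}$ does not involve $d$.

\subsection{A Multilevel Decomposition}\label{subsec:ml}

Let $\eps=2^{-J}$, $\Lambda=\log(1/\eps)$, and $\delta_j=2^{-j}$ for $0\le j\le J$.
With $\psi(z)=1/(1+e^z)$, put $\Delta_0(z)=\psi(2z)$ and $\Delta_j(z)=\psi(2z)-\psi(z)$ for $j\ge1$. Then
\begin{equation}\label{eq:tele}
F_\eps(u):=\E\Bigl[\psi\Bigl(\frac{2(L(X)-u)}{\eps}\Bigr)\Bigr]=\sum_{j=0}^J\rho_j(u),
\qquad \rho_j(u):=\E\Bigl[\Delta_j\Bigl(\frac{L(X)-u}{\delta_j}\Bigr)\Bigr].
\end{equation}
Since $\int|\psi(2z/\eps)-\1\{z\le0\}|\,dz=\eps\log2$, we have $\int|F_\eps-F|\le\eps$.

For a typical $u$, the integrand of $\rho_j(u)$ has second moment of order $\delta_j$.
Without recycling, level $j$ therefore takes about $\delta_j\eps^{-2}$ scenarios with $\delta_j^{-2}$ inner samples each, which is $\eps^{-3}$ at the finest level.
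Our aim is to reduce the second moment to nearly $\delta_j^2$, using the same inner samples for all $u$.

Fix $\eta\in(0,1/2)$. Choose $\beta\in(0,1)$, then $s\in(0,1/2]$, and then $m$ and $t$ so that
\begin{equation}\label{eq:const}
\beta\log\frac{e}{\eta\beta}<\eta,\qquad cs\le e^{-6/\beta},\qquad m=\Bigl\lceil\frac{8}{s\eta}\Bigr\rceil,\qquad t=\frac{1-s}{m}.
\end{equation}
In the analysis of LSR, $C$ denotes constants depending only on $r$ and $\eta$, and $\eps$ is smaller than a threshold depending only on $r$ and $\eta$. Define
\[
\ell=2\sqrt{\Lambda/s},\qquad R=\sqrt{2(1+2\eta)\Lambda},\qquad \bar R=R+4t\ell .
\]
The choice of $m$ gives $4t\ell\le\eta\sqrt\Lambda$ and
\begin{equation}\label{eq:small}
2t\ell^2\le\eta\Lambda,\qquad \bar R^2\le2(1+2\eta)^2\Lambda .
\end{equation}
When the level $j$ is fixed, we write $\delta$ and $\Delta$ for $\delta_j$ and $\Delta_j$.

\subsection{Recycling Blocks}

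A \emph{block} is a set of inner samples that values all scenarios near a random subspace of low dimension.
Let $p=\lceil\Lambda/\eta\rceil$, $k=\lfloor\beta\Lambda\rfloor$ and $q=\lceil\Lambda\rceil$. For $\xi,\xi'\in\{-1,1\}^p$ put
\[
K(\xi,\xi')=\sum_{S\subseteq\{1,\dots,p\},\,|S|\le k}\ \prod_{i\in S}\xi_i\xi_i',\qquad D=\sum_{i\le k}\binom pi .
\]
Under the uniform measure on the cube, $K$ is the kernel of the orthogonal projection onto polynomials of degree at most $k$, and $K(\xi,\cdot)^2$ has mean $D$.
By \eqref{eq:const}, $D\le(ep/k)^k\le\eps^{-\eta}$.

A block with centre $a\in\R^d$ is generated as follows.
\begin{enumerate}
\item (Subspace) Draw a $d\times p$ matrix $G$ of independent standard Gaussians. Put $g_\xi=\sqrt{s/p}\,G\xi$, so that each $g_\xi$ has the law of $\sqrt s\,Z$.

\item (Inner simulation) Let $N=\lceil10^4\delta^{-2}De^{c\bar R^2}\rceil$.
Independently $5qN$ times, draw a uniform $\xi'$ and a Gaussian $Z$, and evaluate $h$ at $Y'=\sqrt r\,(a+g_{\xi'})+\sqrt{1-r}\,Z$.

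\item (Recycling) Split the samples into $5q$ batches of size $N$.
For $|x-a|\le\bar R$ and $\xi\in\{-1,1\}^p$, let $A_\nu(x,\xi)$ be the average over batch $\nu$ of
\[
V(x+g_\xi)+K(\xi,\xi')\exp\bigl(\sqrt c\,(x-a)\cdot Z-c|x-a|^2/2\bigr)\,h(Y').
\]
Let $M(x,\xi)$ be the median of the last $4q-1$ of these averages.
\end{enumerate}
Both $A_\nu(x,\xi)$ and $M(x,\xi)$ estimate $L(x+g_\xi)$.
Suppressing their arguments, we define for each threshold $u$
\begin{equation}\label{eq:outputs}
\wh f(x)=2^{-p}\sum_\xi e^{-|M-u|/\delta},\qquad
\wh\Delta(x)=2^{-p}\sum_\xi\sum_{i=0}^{q-1}\frac{1}{i!}\Delta^{(i)}\Bigl(\frac{M-u}{\delta}\Bigr)\prod_{\nu=1}^i\frac{A_\nu-M}{\delta}.
\end{equation}
The first output indicates how likely a loss near $u$ is around $x$.
The second is the contribution to $\rho_j(u)$. Its Taylor terms remove almost all of the bias caused by the inner noise.

\subsection{The LSR Procedure}

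Let $\cV$ be a maximal $1$-separated subset of $\{v:|v|\le2\ell\}$ that contains $0$.
Every point of this ball is within distance $1$ of $\cV$, and $|\cV|\le(1+4\ell)^d$. Put
\[
n_0=\lceil\Lambda\eps^{-2\eta}\rceil,\qquad n=\lceil9\Lambda^2(\log|\cV|+7\Lambda)\rceil\le Cd\Lambda^3 .
\]
A \emph{stage-$i$ tree with root $a$} produces numbers $\wh\Phi_i(b,w)$ for all $u$, all $w\in\R^d$, and all $b$ with $|b-a|\le4t\ell$.
A stage-$m$ tree consists of $n_0$ independent blocks with centre $a$.
With $\wh U$ the average of their outputs $\wh f$, it returns
\[
\wh\Phi_m(b,w)=\begin{cases}\log(\wh U(b+w)+\delta),&|w|\le R,\\ \log\delta+R^2/2,&|w|>R.\end{cases}
\]
For $i<m$, a stage-$i$ tree draws Gaussians $Z^1,\dots,Z^n$ and independent stage-$(i+1)$ trees with roots $a+\sqrt t\,Z^\nu$. It returns
\[
\wh\Phi_i(b,w)=\max_{v\in\cV}\Bigl\{\frac1n\sum_{\nu=1}^n\wh\Phi^{\nu}_{i+1}(b+\sqrt t\,Z^\nu,\,w+tv)-\frac t2|v|^2\Bigr\}.
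\]

One replication at level $j$ has three steps.
\begin{enumerate}
\item (Outer simulation) Draw Gaussians $Z_1,\dots,Z_m$, and put $B_i=\sqrt t\,(Z_1+\dots+Z_i)$, with $B_0=0$.

\item (Inner simulation) Using fresh random numbers, generate a stage-$i$ tree with root $B_i$ for each $0\le i<m$, and one block with centre $B_m$.

\item (Steering) For each threshold $u$, start from $w_0=0$ and, breaking ties in a fixed order, put
\begin{equation}\label{eq:steer}
v_{i+1}=\operatorname*{arg\,min}_{v\in\cV}\bigl\{\wh\Phi_i(B_i-2tv,w_i)+t|v|^2\bigr\},\qquad w_{i+1}=w_i+tv_{i+1}.
\end{equation}
With the weights $W_i=\prod_{l\le i}\exp(-\sqrt t\,v_l\cdot Z_l-t|v_l|^2/2)$, return
\[
\zeta_j(u)=W_m\,\1\{|w_m|\le R\}\,\wh\Delta(B_m+w_m).
\]
\end{enumerate}
Let $\wh\rho_j(u)$ be the average of $\lceil\delta_j^2\eps^{-2-6\eta}\rceil$ independent replications, and put $\wt F=\sum_{j\le J}\wh\rho_j$.
The estimator $\wh F$ is obtained by clipping $\wt F$ to $[0,1]$ and taking its increasing rearrangement on $[-2,2]$.

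Step 3 moves the scenario by a different amount for each threshold, but it makes no new evaluation of $h$.
The evaluation points depend on none of $u$, $V$ and $h$.

\section{Analysis for the Block Estimators}\label{sec:block}

Assumption~\ref{assm} is in force from now on. Fix a level and a threshold, and put
\[
f(x)=e^{-|L(x)-u|/\delta},\qquad U(x)=\E[f(x+\sqrt s\,Z)].
\]
In this section we also fix a centre $a$ and a point $x$ with $|x-a|\le\bar R$.
The results hold for any radius $\bar R\ge0$ and any $s\in(0,1]$ with $cs\le e^{-6/\beta}$.

The first lemma says that a block values the scenarios $x+g_\xi$ almost without bias.

\begin{lemma}\label{lem:interp}
Given $G$, the averages $A_\nu(x,\xi)$, $\nu\le5q$, are i.i.d.\ with standard deviation at most $\delta/100$.
Their conditional mean $\wt L(\xi)$ satisfies
\[
\E\Bigl[2^{-p}\sum_\xi\bigl(\wt L(\xi)-L(x+g_\xi)\bigr)^2\Bigr]\le\eps^6 .
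\]
\end{lemma}
\begin{proof}
As $\xi'$ and $Z$ are independent, each summand of $A_\nu$ has conditional variance at most $De^{c\bar R^2}$. This gives the first claim.

Put $L^h=L-V$.
By \eqref{eq:lr}, $\wt L(\xi)-V(x+g_\xi)$ is the projection of $\xi\mapsto L^h(x+g_\xi)$ onto degree at most $k$.
If $Q$ is a polynomial of degree at most $k$ on $\R^d$, then $\xi\mapsto Q(g_\xi/\sqrt s)$ also has degree at most $k$.
The expectation in the lemma is therefore at most $\E[(L^h(x+\sqrt sZ)-Q(Z))^2]$. Now
\[
L^h(x+\sqrt s\,z)=\E\bigl[h(\sqrt r\,x+\sqrt{rs}\,z+\sqrt{1-r}\,Z)\bigr].
\]
As a function of $z$, this is the image of a function bounded by $1$ under the Ornstein--Uhlenbeck operator with squared correlation $rs/(rs+1-r)\le cs$.
That operator multiplies the Hermite component of degree $i$ by the $i$th power of the correlation.
Taking for $Q$ the Hermite expansion up to degree $k$ gives the bound $(cs)^{k+1}\le\eps^6$.
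\end{proof}

The second lemma says that the scenarios of a block, although they span at most $p$ directions, represent even a rare level of loss in nearly the right proportion.
It uses Gaussian hypercontractivity \citep{Nel}, in the following form \citep[Chapter 11]{OD}.
If $Z'$ and $Z''$ are standard Gaussian vectors, jointly Gaussian with cross-covariance $\theta I$, then
$\E[\phi(Z')\phi(Z'')]\le(\E[|\phi(Z)|^{1+|\theta|}])^{2/(1+|\theta|)}$.

\begin{lemma}\label{lem:hyper}
The average $\bar f=2^{-p}\sum_\xi f(x+g_\xi)$ has mean $U(x)$, and $\E[\bar f^2]\le2\eps^{-2\eta}(U(x)+\delta)^2$.
\end{lemma}
\begin{proof}
The mean is clear. The vectors $g_\xi/\sqrt s$ and $g_{\xi'}/\sqrt s$ have cross-covariance $\theta I$ with $\theta=\xi\cdot\xi'/p$.
Since $0\le f\le1$ and $U(x)+\delta\ge\eps$,
\[
\E[f(x+g_\xi)f(x+g_{\xi'})]\le(U(x)+\delta)^{2/(1+|\theta|)}\le(U(x)+\delta)^2e^{2\Lambda|\theta|}.
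\]
For independent uniform $\xi$ and $\xi'$, $\theta$ is an average of $p$ independent signs.
Hence $e^{2\Lambda|\theta|}$ has mean at most $2e^{2\Lambda^2/p}\le2\eps^{-2\eta}$.
\end{proof}

These lemmas give the properties of the outputs \eqref{eq:outputs} that we need. The proof is in Appendix~\ref{app:block}.

\begin{proposition}\label{prop:block}
\begin{enumerate}[label=(\alph*)]
\item $\bigl|\E[\wh\Delta(x)]-\E[\Delta((L(x+\sqrt sZ)-u)/\delta)]\bigr|\le C\eps^2$.
\item $\E[\wh\Delta(x)^2]\le C\eps^{-2\eta}(U(x)+\delta)^2$.
\item $\E\bigl[|\log(\wh U(x)+\delta)-\log(U(x)+\delta)|\bigr]\le C$.
\end{enumerate}
\end{proposition}

\section{Analysis for the Distribution Estimator $\wh F$}\label{sec:risk}

\subsection{Second Moment of the Steering Weights}

Keep the level and the threshold fixed, and put $\pi=\pi_j(u)=\E[f(X)]+2\delta$.
Suppose that each drift $v_i$ is bounded and that $Z_i$ is independent of $Z_1,\dots,Z_{i-1},v_1,\dots,v_i$, as in \eqref{eq:steer}.
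Shifting one Gaussian at a time then gives, for every bounded $\phi$,
\begin{equation}\label{eq:girsanov}
\E[W_m\,\phi(B_m+w_m)]=\E[\phi(\sqrt{1-s}\,Z)].
\end{equation}
Steering therefore creates no bias, apart from the discarded event $|w_m|>R$.
We bound that event and the variance together.

The trees estimate the value functions of a control problem:
\begin{align}
\Phi_m(b,w)&=\begin{cases}\log(U(b+w)+\delta),&|w|\le R,\\ \log\delta+R^2/2,&|w|>R,\end{cases}\nonumber\\
\Phi_i(b,w)&=\max_{v\in\cV}\Bigl\{\E[\Phi_{i+1}(b+\sqrt t\,Z,\,w+tv)]-\frac t2|v|^2\Bigr\}.\label{eq:bellman}
\end{align}
The reward for leaving the ball is a known constant, so no information from outside the ball is needed.
It is small enough not to raise $\Phi_0$ appreciably, and large enough that a bound on $\E[W_m^2e^{2\Phi_m}]$ makes the discarded event negligible.
Since $0\in\cV$, all $\Phi_i$ and $\wh\Phi_i$ take values in $[-\Lambda,2\Lambda]$.

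\begin{lemma}\label{lem:value}
Each $\Phi_i(\cdot,w)$ is $\ell$-Lipschitz, and $\Phi_0(0,0)\le\log\pi+2\ell$.
\end{lemma}
\begin{proof}
We have $\nabla\log(U+\delta)(x)=y/\sqrt s$, where $y$ is the mean of $Z$ after reweighting by $(f(x+\sqrt sZ)+\delta)/(U(x)+\delta)$.
This weight is at most $2/\delta$, so Jensen's inequality gives
\[
e^{|y|^2}\le(2/\delta)\E[e^{y\cdot Z}]=(2/\delta)e^{|y|^2/2}.
\]
Thus $|y|^2\le4\Lambda$, and $\Phi_m(\cdot,w)$ is $\ell$-Lipschitz. The recursion \eqref{eq:bellman} preserves this property.

For the second claim, let the drifts be the maximizers in \eqref{eq:bellman} instead of \eqref{eq:steer}.
Put $\mathcal E=\sum_it|v_i|^2/2$ and $S=\sum_i\sqrt t\,v_i\cdot Z_i$.
Then $\Phi_0(0,0)=\E[\Phi_m(B_m,w_m)-\mathcal E]$ and $\log W_m=-S-\mathcal E$.
Since $mt\le1$, the Cauchy--Schwarz inequality gives $\mathcal E\ge|w_m|^2/2$.
Hence $\Phi_m(B_m,w_m)-\mathcal E\le\log\delta$ when $|w_m|>R$, and in both cases
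\[
\Phi_m(B_m,w_m)-\mathcal E\le\log\bigl(W_m(U(B_m+w_m)+\delta)+\delta\bigr)+|S|.
\]
By \eqref{eq:girsanov}, the argument of the logarithm has mean $\pi$.
Also $\E[S^2]\le4\ell^2$. Jensen's inequality completes the proof.
\end{proof}

The next lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
For $i<m$, a stage-$i$ tree with root $a$, and any fixed $w$, the error
\[
E_i=\max_{v\in\cV}|\wh\Phi_i(a-2tv,w)-\Phi_i(a-2tv,w)|
\]
satisfies $\E[e^{4E_i}]\le C$.
\end{lemma}

The recursion \eqref{eq:bellman} involves only ordinary expectations of bounded logarithms, which is why small trees suffice.
The variance, in contrast, is an exponential moment.
The link is the dual form, due to \citet{BoG}, of the transportation inequality of \citet{Tal}: for every Lipschitz $\phi:\R^d\to\R$,
\begin{equation}\label{eq:T2}
\E\Bigl[\exp\Bigl(\inf_z\bigl\{\phi(z)+\tfrac12|Z-z|^2\bigr\}\Bigr)\Bigr]\le\exp(\E[\phi(Z)]).
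\end{equation}

\begin{proposition}\label{prop:weight}
The drifts \eqref{eq:steer} satisfy $\E\bigl[W_m^2\,e^{2\Phi_m(B_m,w_m)}\bigr]\le\eps^{-2\eta}\pi^2$.
\end{proposition}
\begin{proof}
Define the inf-convolutions
\[
\Psi_i(b,w)=\inf_{b'}\Bigl\{\Phi_i(b',w)+\frac{|b-b'|^2}{4t}\Bigr\}=\inf_{v\in\R^d}\bigl\{\Phi_i(b-2tv,w)+t|v|^2\bigr\}.
\]
By Lemma~\ref{lem:value}, $\Phi_i-t\ell^2\le\Psi_i\le\Phi_i$, and the last infimum is attained at some $|v|\le2\ell$.
On that ball the objective is $6t\ell$-Lipschitz in $v$. The choice \eqref{eq:steer} therefore satisfies
\begin{equation}\label{eq:nearmin}
\Phi_i(B_i-2tv_{i+1},w_i)+t|v_{i+1}|^2\le\Psi_i(B_i,w_i)+6t\ell+2E_i,
\end{equation}
where $E_i$ is the error in Lemma~\ref{lem:tree} for $a=B_i$ and $w=w_i$.

Fix $b$, $w$ and $v\in\cV$, and put $b'=b-2tv$. For every $z\in\R^d$,
\[
\Psi_{i+1}(b+\sqrt tZ,w+tv)\le\Phi_{i+1}(b'+\sqrt t\,z,w+tv)+t|v|^2+\sqrt t\,v\cdot(Z-z)+\tfrac14|Z-z|^2 .
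\]
With $\phi(z)=2\Phi_{i+1}(b'+\sqrt t\,z,w+tv)-2\sqrt t\,v\cdot z$, it follows that
\[
2\Psi_{i+1}(b+\sqrt tZ,w+tv)-2\sqrt t\,v\cdot Z-t|v|^2\le\inf_z\bigl\{\phi(z)+\tfrac12|Z-z|^2\bigr\}+t|v|^2 .
\]
By \eqref{eq:bellman}, $\E[\phi(Z)]\le2\Phi_i(b',w)+t|v|^2$. Hence \eqref{eq:T2} yields
\begin{equation}\label{eq:onestep}
\E\Bigl[e^{2\Psi_{i+1}(b+\sqrt tZ,\,w+tv)-2\sqrt t\,v\cdot Z-t|v|^2}\Bigr]\le e^{2\Phi_i(b-2tv,w)+2t|v|^2}.
\end{equation}

Put $T_i=\E[W_i^2e^{2\Psi_i(B_i,w_i)}]$.
To bound $T_{i+1}$, first integrate over $Z_{i+1}$, using \eqref{eq:onestep} and \eqref{eq:nearmin}.
Then integrate over the stage-$i$ tree, whose random numbers are independent of $(B_i,w_i,W_i)$, using Lemma~\ref{lem:tree}.
This gives $T_{i+1}\le Ce^{12t\ell}T_i$.
Lemma~\ref{lem:value} gives $T_0\le\pi^2e^{4\ell}$. By \eqref{eq:small},
\[
\E\bigl[W_m^2e^{2\Phi_m(B_m,w_m)}\bigr]\le e^{2t\ell^2}T_m\le C^me^{16\ell+\eta\Lambda}\pi^2 .
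\]
As $m$ is constant and $\ell=O(\sqrt\Lambda)$, the right side is at most $\eps^{-2\eta}\pi^2$ for small $\eps$.
\end{proof}

\subsection{Bias, Variance and Simulation Budget}

We use Proposition~\ref{prop:weight} once on each side of the ball.
On $\{|w_m|\le R\}$ we have $e^{\Phi_m}=U(B_m+w_m)+\delta$, so Proposition~\ref{prop:block}(b) gives
\[
\E[\zeta_j(u)^2]\le C\eps^{-4\eta}\pi^2 .
\]
On $\{|w_m|>R\}$ we have $e^{\Phi_m}=\delta\eps^{-1-2\eta}$, so the Cauchy--Schwarz inequality gives
\[
\E[W_m\1\{|w_m|>R\}]\le\eps^{1+\eta}\pi/\delta .
\]
Apply Proposition~\ref{prop:block}(a), and \eqref{eq:girsanov} with $\phi(x)=\E[\Delta((L(x+\sqrt sZ)-u)/\delta)]$.
Since $|\phi|\le1$ and $\E[W_m]=1$, we obtain
\[
|\E[\zeta_j(u)]-\rho_j(u)|\le C\eps^2+\eps^{1+\eta}\pi/\delta .
\]
The estimator $\wh\rho_j(u)$ averages at least $\delta^2\eps^{-2-6\eta}$ replications, and $\pi/\delta\ge2$. Therefore
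\begin{equation}\label{eq:level}
\|\wh\rho_j(u)-\rho_j(u)\|_2\le C\eps^{1+\eta}\,\pi_j(u)/\delta_j .
\end{equation}
Summing over the levels gives the main upper bound.

\begin{theorem}\label{thm:main}
For every $r\in(0,1)$ and $\kappa>0$ there is a constant $C=C(r,\kappa)$ such that, for all $d\ge1$ and $\eps\in(0,1)$, each of the following can be achieved with at most
\[
C\,d^{C}\,\eps^{-2-\frac{2r}{1-r}-\kappa}
\]
evaluations of $h$, at points chosen non-adaptively and independently of $V$.
\begin{enumerate}
\item $\E[\cW(\wh F,F)]\le\eps$ for all $V$ and $h$ satisfying Assumption~\ref{assm}.
\item $\E[\sup_u|\wh F(u)-F(u)|]\le(1+\bar p)\eps$ whenever, in addition, $L(X)$ has a density bounded by $\bar p$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat small dyadic $\eps$, and to prove both error bounds up to an absolute factor.

\emph{Budget.} A replication contains at most $mn^mn_0+1$ blocks, each with $5qN$ evaluations.
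By \eqref{eq:small}, $N\le C\delta^{-2}\eps^{-\eta-2c(1+2\eta)^2}$.
There are at most $2\delta^2\eps^{-2-6\eta}$ replications at each of the $J+1$ levels. The total is at most
\[
Cd^m\Lambda^{3m+3}\,\eps^{-2-9\eta-2c(1+2\eta)^2}.
\]
Choose $\eta$ so that $9\eta+2c(1+2\eta)^2<2c+\kappa$.

\emph{Part 1.} Since $\int_\R\E[f(X)]\,du=2\delta_j$, we have $\int_{-2}^2\pi_j(u)\,du\le10\delta_j$. By \eqref{eq:tele} and \eqref{eq:level},
\[
\E\int_{-2}^2|\wt F-F|\le C(J+1)\eps^{1+\eta}+\eps\le2\eps .
\]
The loss lies in $[-2,2]$. Clipping and increasing rearrangement are contractions of $L^1[-2,2]$ that leave $F$ unchanged, so $\E[\cW(\wh F,F)]\le2\eps$.

\emph{Part 2.} Now $\pi_j(u)\le2(1+\bar p)\delta_j$ and $|F_\eps(u)-F(u)|\le\bar p\eps$.
Hence $\|\wt F(u)-F(u)\|_2\le2(1+\bar p)\eps$ for every $u$, and the error at $u$ exceeds $4(1+\bar p)\eps$ with probability at most $1/4$.
At each point of $\eps\mathbb Z\cap[-2,2]$, take the median of $O(\Lambda)$ independent copies of $\wt F(u)$.
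By Hoeffding's inequality, all these medians are within $4(1+\bar p)\eps$ of $F$ with probability at least $1-\eps$.
Take their running maximum, clip it to $[0,1]$, and extend it to a step distribution function on $[-2,2]$.
Its expected uniform error is at most $6(1+\bar p)\eps$.
The additional factor $\Lambda$ is absorbed by the choice of $\eta$.
\end{proof}

When the horizon is short enough, $s=1$ is admissible in Section~\ref{sec:block}.
No steering is then needed, and the dimension disappears from the budget.

\begin{theorem}\label{thm:free}
For every $\kappa>0$ there is $r_0>0$ such that, for each $r\le r_0$, $\Gamma^*(\eps,d)\le C\eps^{-2-\kappa}$ for all $d\ge1$ and $\eps\in(0,1)$, with $C$ independent of $d$ and $\eps$.
\end{theorem}
\begin{proof}
Take $\eta<\min\{\kappa/7,1/2\}$ and $\beta$ as in \eqref{eq:const}. Define $r_0$ by $r_0/(1-r_0)=e^{-6/\beta}$.
Use $s=1$ and $\bar R=0$, and let $\zeta_j(u)$ be the output $\wh\Delta(0)$ of one block with centre $0$.
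Then $U(0)=\E[f(X)]$, and Proposition~\ref{prop:block} gives \eqref{eq:level} directly.
The error is bounded as in Theorem~\ref{thm:main}, and the budget is at most $C\Lambda^2\eps^{-2-7\eta}$.
\end{proof}

For fixed $\kappa$, this simplified procedure computes $\wt F(u)$ with $d\cdot\mathrm{poly}(1/\eps)$ arithmetic operations and evaluations of $V$, because $2^p$ is polynomial in $1/\eps$.

\subsection{A Lower Bound for All Procedures}

A loss distribution resolved to accuracy $\eps$ can reveal the mean loss on nearly $1/\eps$ different sets of scenarios.
We choose these sets so that their means are expensive to learn.

For $x\in\R^b$, let $\mathbf e(x)\in\{\pm e_1,\dots,\pm e_b\}$ be a signed coordinate vector maximizing $x\cdot\mathbf e(x)$.
Let $\varphi(y)=y/|y|$, with $\varphi(0)=e_1$. For the model of Assumption~\ref{assm} in dimension $b$, put
\[
\gamma=\E[\varphi(Y)\cdot\mathbf e(X)],\qquad \lambda=b\gamma^2 .
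\]
Since $\E[\varphi(Y)|X]$ is a positive multiple of $X$, we have $0<\gamma\le1$.
The next proposition is proved in Appendix~\ref{app:lower}. The letters $b$, $N$, $k$ and $K$ have new meanings here and in that appendix.

\begin{proposition}\label{prop:lower}
Let $b,N\ge1$, let $k$ maximize $\binom Nk\lambda^k$, and put $K=(2b)^N$ and $P=\binom Nkb^k$.
In dimension $d=bN$ there is a function $V$ with values in $[0,1]$ such that every procedure with budget $\Gamma\ge(KP)^2$ satisfies
\[
\sup_{|h|\le1}\E[\cW(\wh F,F)]\ge\frac1{56}\sqrt{\frac{(1+\lambda)^N}{(N+1)\Gamma}} .
\]
\end{proposition}

In particular, the exponential constant in front of the canonical rate is not peculiar to likelihood ratios: no procedure avoids it.
Taking the budget as small as the proposition allows bounds the exponent \eqref{eq:alpha}.

\begin{theorem}\label{thm:lower}
We have $\alpha(r)>0$ for every $r\in(0,1)$, and $\liminf_{r\to0}\alpha(r)/r\ge2$.
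\end{theorem}
\begin{proof}
Suppose that $\Gamma^*(\eps,d)\le Cd^C\eps^{-2-\alpha}$ for all $d$ and $\eps$.
Fix $b$. Put $\Gamma=(KP)^2$ and $\eps_N=\frac1{100}\sqrt{(1+\lambda)^N/((N+1)\Gamma)}$, which is less than $1$.
By Proposition~\ref{prop:lower}, $\Gamma<\Gamma^*(\eps_N,bN)$. It follows that
\[
(1+\lambda)^N\le C'N^{C'}(KP)^\alpha
\]
for some $C'$ independent of $N$.
The integer $k$ is a mode of the binomial distribution with success probability $\omega=\lambda/(1+\lambda)$, so $k/N\to\omega$.
Taking logarithms and letting $N\to\infty$ gives
\begin{equation}\label{eq:alphalower}
\alpha(r)\ge\frac{\log(1+\lambda)}{\log(2b)+\omega\log(b/\omega)-(1-\omega)\log(1-\omega)}>0 .
\end{equation}

Both $\varphi(Y)$ and $\mathbf e(X)$ are centred unit vectors. By symmetry,
$\E[\varphi(Y)Y^\top]=b^{-1}\E[|Y|]\,I$ and $\E[\mathbf e(X)X^\top]=b^{-1}\E[\max_i|X_i|]\,I$.
Expanding both functions in Hermite polynomials, we find
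\[
\Bigl|\gamma-\frac{\sqrt r}{b}\,\E[|Y|]\,\E[\max_i|X_i|]\Bigr|\le r .
\]
As $r\to0$ we thus have $\omega\to0$, and \eqref{eq:alphalower} gives
\[
\liminf_{r\to0}\frac{\alpha(r)}r\ge\frac{(\E[|Y|])^2}{b}\cdot\frac{(\E[\max_{i\le b}|X_i|])^2}{\log(2b)} .
\]
As $b\to\infty$, the first factor tends to $1$ and the second tends to $2$.
\end{proof}

Theorem~\ref{thm:main} shows that $\alpha(r)\le2r/(1-r)$, so the two bounds agree to first order.

\begin{corollary}\label{cor:sharp}
Under Assumption~\ref{assm}, the infimum of the exponents of $1/\eps$ attainable in Wasserstein distance with a budget polynomial in $d$ is
\[
2+\alpha(\tau/T)=2+(2+o(1))\frac{\tau}{T}\qquad\text{as }\tau/T\to0 .
\]
\end{corollary}

\section{Examples}\label{sec:examples}

In a multi-asset Black--Scholes model, the asset prices at each date are functions of the driving Brownian motion at that date.
The change from the real-world drift to the risk-neutral drift at time $\tau$ is a deterministic shift, which can be absorbed into $h$.
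After rescaling, Assumption~\ref{assm} therefore covers every bounded European payoff, including discontinuous payoffs on all $d$ assets.
For a horizon of one week and a maturity of one year, $2+2r/(1-r)=2+2/51<2.04$.

The upper bounds use an inner output only through its conditional mean and the bound on its size.
They remain valid if each evaluation at $y$ returns an independent variable in $[-1,1]$ with mean $h(y)$.
This covers payoffs that depend on the path from time $T$ onward, with $T$ read as the first monitoring date.
If monitoring starts immediately after the horizon, then $r$ is close to $1$ and Theorem~\ref{thm:main} gives no improvement.

The Wasserstein upper bounds also extend to $V(X)$ and $h(Y)$ whose moments of every order are bounded uniformly in $d$, such as calls on a normalized basket with bounded parameters.
Clipping both functions at $\pm\eps^{-\kappa'}$ changes the loss distribution by $O(\eps)$ for any $\kappa'>0$.
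Rescaling then multiplies the exponent by $1+\kappa'$. The constants now depend on the moment bounds as well.

\section{Conclusions}\label{sec:concl}

For Brownian risk factors and bounded measurable positions, it is enough to recycle samples near a random subspace of logarithmic dimension, and over distances of about $\sqrt{2\log(1/\eps)}$.
This gives the whole loss distribution from a number of payoff evaluations that is polynomial in $d$, with exponent arbitrarily close to $2+2\tau/(T-\tau)$.
An excess of $2\tau/T$, to first order, is unavoidable for any procedure.

We have not determined $\alpha(r)$ for a fixed $r$, and our lower bound does not cover portfolios with $V=0$.
It also remains open whether the exponent of Theorem~\ref{thm:main} can be reached with a small power of $d$, or with polynomial arithmetic.

\appendix
\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

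The function $\Delta$ is analytic on a neighbourhood of the strip $|\operatorname{Im}z|\le1$, where $|\Delta(z)|\le C(e^{-|\operatorname{Re}z|}+\delta)$.
For $j\ge1$ this follows from the decay of $\psi$ to the right and the identity $\psi(z)=1-\psi(-z)$.
For $j=0$ it holds because $\delta=1$. Cauchy's estimate on discs of radius $1$ gives
\begin{equation}\label{eq:cauchy}
|\Delta^{(i)}(z)|/i!\le C(e^{-|z|}+\delta),\qquad z\in\R,\quad i\ge0 .
\end{equation}

Fix $\xi$ and condition on $G$. Put $z_0=(\wt L(\xi)-u)/\delta$ and $T=|M-\wt L(\xi)|/\delta$.
If $T>y$, then at least $2q$ of the $4q-1$ batch averages deviate from $\wt L(\xi)$ by more than $y\delta$.
By Lemma~\ref{lem:interp} and Chebyshev's inequality,
\begin{equation}\label{eq:median}
\P(T>y\mid G)\le2^{4q}(100y)^{-4q}=(50y)^{-4q},\qquad\text{so}\qquad\E[T^{2q}\mid G]\le2\cdot50^{-2q}.
\end{equation}
Let $\wh\Delta_\xi$ be the inner sum over $i$ in \eqref{eq:outputs}.
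The batches in its products are conditionally independent of each other and of $M$.

\emph{Part (a).} The conditional mean $\E[\wh\Delta_\xi\mid G,M]$ is the Taylor polynomial of $\Delta$ of degree $q-1$ at $(M-u)/\delta$, evaluated at $z_0$.
By \eqref{eq:cauchy} and the Lagrange remainder, it differs from $\Delta(z_0)$ by at most $CT^q$.
Hence $|\E[\wh\Delta_\xi\mid G]-\Delta(z_0)|\le C50^{-q}\le C\eps^2$.
Since $\Delta$ is Lipschitz, Lemma~\ref{lem:interp} shows that replacing $\wt L(\xi)$ by $L(x+g_\xi)$ changes the average over $\xi$ and $G$ by at most $C\eps^3/\delta\le C\eps^2$.

\emph{Part (b).} By \eqref{eq:cauchy} and Minkowski's inequality,
\[
\E[\wh\Delta_\xi^2\mid G,M]^{1/2}\le C\bigl(e^{-|M-u|/\delta}+\delta\bigr)\sum_{i<q}(T+0.01)^i .
\]
The right side is at most $C(e^{-|z_0|}+\delta)$ if $T\le1/2$, and at most $Cq(2T)^q$ otherwise.
By \eqref{eq:median}, the latter quantity has conditional root mean square at most $Cq25^{-q}\le C\delta$. Thus
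\[
\E[\wh\Delta_\xi^2\mid G]^{1/2}\le C(e^{-|z_0|}+\delta)\le C\Bigl(f(x+g_\xi)+\frac{|\wt L(\xi)-L(x+g_\xi)|}{\delta}+\delta\Bigr).
\]
Apply Minkowski's inequality to the average over $\xi$, and then average over $G$.
Lemma~\ref{lem:interp} gives $\|\wh\Delta(x)\|_2\le C(\|\bar f\|_2+\eps^2+\delta)$, and Lemma~\ref{lem:hyper} gives the claim.

\emph{Part (c).} Let $\chi$ be the fraction of $\xi$ for which $|M-L(x+g_\xi)|>\delta$.
By \eqref{eq:median} with $y=1/2$ and Lemma~\ref{lem:interp}, $\E[\chi]\le25^{-4q}+4\eps^6/\delta^2\le\eps^2$. Moreover,
\[
e^{-1}\bar f-\chi\le\wh f(x)\le e\bar f+\chi .
\]
Let $\bar f_0$ and $\chi_0$ be the averages of $\bar f$ and $\chi$ over the $n_0$ independent blocks.
Lemma~\ref{lem:hyper} and the inequalities of Chebyshev and Markov give
\[
\P\bigl(|\bar f_0-U(x)|>(U(x)+\delta)/2\bigr)\le8/\Lambda,\qquad\P(\chi_0>\delta/2)\le2\eps .
\]
Outside these events, $\wh U(x)+\delta$ is within a factor $e$ of $\bar f_0+\delta$, which is within a factor $2$ of $U(x)+\delta$.
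On these events, the two logarithms in (c) differ by at most $\log(2/\delta)\le2\Lambda$.
The expected difference is therefore at most $2+2\Lambda(8/\Lambda+2\eps)\le C$. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Let $\mu_i$ be the supremum of $\E[|\wh\Phi_i(b,w)-\Phi_i(b,w)|]$ over all roots $a$, all $w$, and all $|b-a|\le4t\ell$.
At stage $m$ the error vanishes if $|w|>R$. Otherwise $|b+w-a|\le\bar R$, so Proposition~\ref{prop:block}(c) gives $\mu_m\le C$.

Let $i<m$, and fix $a$, $b$, $w$ and $v\in\cV$.
The $n$ summands in the definition of $\wh\Phi_i(b,w)$ are i.i.d.\ and lie in an interval of length $3\Lambda$.
The offset $b-a$ from the root is the same in each subtree.
Their common mean is therefore within $\mu_{i+1}$ of $\E[\Phi_{i+1}(b+\sqrt tZ,w+tv)]$.
By Hoeffding's inequality, their average differs from its mean by more than $1$ with probability at most $2e^{-2n/(9\Lambda^2)}\le2\eps^{14}|\cV|^{-2}$.
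A union bound over $v$ gives
\begin{equation}\label{eq:treetail}
\P\bigl(|\wh\Phi_i(b,w)-\Phi_i(b,w)|>\mu_{i+1}+1\bigr)\le2\eps^{14}/|\cV| .
\end{equation}
The error never exceeds $3\Lambda$, so $\mu_i\le\mu_{i+1}+2$. As $m$ is constant, $\mu_i\le C$ for all $i$.

Finally, apply \eqref{eq:treetail} to the $|\cV|$ points $b=a-2tv$. This gives $\P(E_i>\mu_{i+1}+1)\le2\eps^{14}$, and hence
$\E[e^{4E_i}]\le e^{4\mu_{i+1}+4}+2\eps^{14}e^{12\Lambda}\le C$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The argument is a form of the hypercube method of \citet{Ass}.

\emph{The portfolios.} Split $x$ and $y$ into $N$ groups $x^1,\dots,x^N$ and $y^1,\dots,y^N$ of $b$ coordinates.
The values of $(\mathbf e(x^1),\dots,\mathbf e(x^N))$ divide the scenario space into $K$ cells of equal probability.
Number the cells from $1$ to $K$, and put $V=j/K$ on cell $j$.

Let $\iota$ range over the $P$ pairs $(S,(l_i)_{i\in S})$, where $S\subseteq\{1,\dots,N\}$ has size $k$ and $l_i\in\{1,\dots,b\}$.
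Write $Q=\binom Nk$ and $\sigma=\sqrt{b^k/(16\Gamma)}$, and define
\[
\chi_\iota(y)=\prod_{i\in S}\varphi_{l_i}(y^i),\qquad h_\theta(y)=\sum_\iota\theta_\iota\chi_\iota(y),\qquad\theta\in\{-\sigma,\sigma\}^P .
\]
As $\varphi$ is a unit vector, $\sum_\iota\chi_\iota(y)^2=Q$ for every $y$. Therefore
\begin{equation}\label{eq:hsmall}
|h_\theta|\le\sigma\sqrt{PQ}=\frac{P}{4\sqrt\Gamma}\le\frac1{4K}.
\end{equation}
Let $\theta$ be uniformly distributed, and let $F_\theta$ be the loss distribution for $V$ and $h_\theta$.

\emph{Reduction to noisy observations.} Tile $\R^d$ by small cubes.
Given $\theta$, let $h$ equal an independent random sign on each cube, with mean the value of $h_\theta$ at the centre.
The conditional density of $Y$ is bounded, and $h_\theta$ is bounded and continuous almost everywhere.
As the side length tends to $0$, $\E[h(Y)-h_\theta(Y)\mid X,h,\theta]$ therefore tends to $0$ in mean square, and so $\E[\cW(F,F_\theta)]\to0$.

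A second evaluation in the same cube gives no information.
It is thus enough to bound $\E[\cW(\wh F,F_\theta)]$ from below for procedures that choose $y_1,\dots,y_\Gamma$ adaptively and observe fresh random signs with means $h_\theta(y_1),\dots,h_\theta(y_\Gamma)$.
Let $\mathcal D$ consist of these observations and the procedure's own random numbers.

\emph{Reduction to cell means.} By symmetry, $\E[\varphi(Y^i)\mid\mathbf e(X^i)]=\gamma\,\mathbf e(X^i)$.
The groups are independent, so the mean of $h_\theta(Y)$ given cell $j$ is $\theta\cdot a(j)$, where
$a_\iota(j)=\gamma^k\prod_{i\in S}\mathbf e_{l_i}(x^i)$ for any $x$ in that cell.
The vectors $\mathbf e(X^i)$ are independent and centred, with covariance $I/b$.
For a uniform cell index $\mathsf j$, independent of $(\theta,\mathcal D)$, it follows that
\begin{equation}\label{eq:iso}
|a(\mathsf j)|^2=\gamma^{2k}Q,\qquad\E[a(\mathsf j)a(\mathsf j)^\top]=\gamma^{2k}b^{-k}I .
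\end{equation}
By \eqref{eq:hsmall}, the losses in different cells lie in disjoint intervals, in the order of the cells. Hence
\[
\theta\cdot a(j)=K\int_{(j-1)/K}^{j/K}F_\theta^{-1}(z)\,dz-\frac jK .
\]
Define $\wh A(j)$ by the same formula with $\wh F$ in place of $F_\theta$, and put $A=\theta\cdot a(\mathsf j)$. Then
\begin{equation}\label{eq:reduce}
\E[\cW(\wh F,F_\theta)]\ge\E[|\wh A(\mathsf j)-A|].
\end{equation}

\emph{The observations reveal little about $\theta$.} Let $\bar\theta=\E[\theta\mid\mathcal D]$.
Let $p_\pm$ be the densities of $\mathcal D$ given $\theta_\iota=\pm\sigma$. Then
\[
\E[\bar\theta_\iota^2]=\frac{\sigma^2}{2}\int\frac{(p_+-p_-)^2}{p_++p_-}\le\sigma^2\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{\sigma^2}2\bigl(\KL(p_+\|p_-)+\KL(p_-\|p_+)\bigr).
\]
Changing the sign of $\theta_\iota$ changes $h_\theta(y)$ by $2\sigma|\chi_\iota(y)|$.
The Kullback--Leibler divergence between random signs with means $z,z'\in[-1/2,1/2]$ is at most $\frac43(z-z')^2$.
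Convexity of the divergence and the chain rule give
\[
\E[\bar\theta_\iota^2]\le\frac{16}3\sigma^4\,\E\Bigl[\sum_{\nu\le\Gamma}\chi_\iota(y_\nu)^2\Bigr],
\qquad\text{so}\qquad\E[|\bar\theta|^2]\le\frac{16}3\sigma^4\Gamma Q=\frac13\sigma^2b^kQ .
\]

\emph{Conclusion.} Put $\varsigma^2=\E[A^2]=\sigma^2\gamma^{2k}Q$.
By \eqref{eq:iso}, the conditional mean $\E[A\mid\mathcal D,\mathsf j]=\bar\theta\cdot a(\mathsf j)$ has second moment at most $\varsigma^2/3$.
Let $A'$ be a conditionally independent copy of $A$ given $(\mathcal D,\mathsf j)$. Then $\E[(A-A')^2]\ge\varsigma^2$.
Given $\mathsf j$, $A$ is a weighted sum of independent signs with variance $\varsigma^2$.
Thus $\E[A^4]\le3\varsigma^4$ and $\E[(A-A')^4]\le48\varsigma^4$. By the triangle inequality and H\"older's inequality,
\[
2\,\E[|\wh A(\mathsf j)-A|]\ge\E[|A-A'|]\ge\frac{\E[(A-A')^2]^{3/2}}{\E[(A-A')^4]^{1/2}}\ge\frac\varsigma7 .
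\]
Finally, the choice of $k$ gives
\[
\varsigma^2=\frac{1}{16\Gamma}\binom Nk\lambda^k\ge\frac{(1+\lambda)^N}{16(N+1)\Gamma}.
\]
Together with \eqref{eq:reduce}, this proves the proposition. \qed

\end{document}
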